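# Learning quantum many-body systems at zero temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known algorithms for learning a local Hamiltonian from its Gibbs state use a number of copies exponential in the inverse temperature $\beta$, and in the worst case they must. We show that this cost is not generic for quantum systems. Take any finite-range Pauli model on a lattice that includes the transverse-field Ising terms, and perturb its couplings by Gaussian disorder of any fixed strength. Then a number of copies independent of $\beta$ and of the system size determines the disorder to any prescribed mean-square accuracy. The result covers the ground state and assumes neither a gap nor decay of correlations. The algorithm uses only local marginals, runs in linear time and is not told the temperature. For the disordered classical Ising model, $e^{\Omega(\beta)}$ copies remain necessary.

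The main step is a lower bound on the susceptibility in all but a small fraction of directions, uniform in temperature. Optimal transport turns this into an estimator. For models that contain every Pauli string on each interaction support, we also prove that the disorder-averaged free energy is strongly concave down to zero temperature, with a modulus polynomial in the disorder strength.

## 1 Introduction

Consider a Hamiltonian on $n$ qubits and its Gibbs state,
$$H(\mu)=\sum_{a=1}^m\mu_aE_a,\qquad \rho_\beta(\mu)=\frac{e^{-\beta H(\mu)}}{\operatorname{Tr}e^{-\beta H(\mu)}},$$
where the $E_a$ are known local Pauli strings. Anshu, Arunachalam, Kuwahara and Soleimanifar [1] proved that the marginals $e_a=\operatorname{Tr}[\rho_\beta E_a]$ determine $\mu$ stably, by showing that the log-partition function is strongly convex. Later work gave efficient algorithms and nearly optimal worst-case sample complexity [2–7].

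These bounds all grow at least exponentially with $\beta$, for a reason already noted in [1]. A spin in a strong field freezes, and a frozen spin does not reveal the strength of the field. Quantum fluctuations, however, survive at zero temperature. This paper asks whether they can do the work of thermal fluctuations, and shows that for typical couplings they can.

**Physics perspective.** The phases of greatest interest appear at temperatures far below the coupling strength, where the existing guarantees are empty. Numerical work suggests that even a ground state determines a generic Hamiltonian [8, 9]. The stability of those methods depends on the small eigenvalues of a correlation matrix, and [1] points out the lack of a rigorous bound on them.

**Calibration of quantum devices.** A device programmed with couplings $\mu^0$ implements $\mu^0$ plus an error. The error may be static, or it may change from run to run [10]. We treat both cases.

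**Quantum versus classical learning.** Non-commutativity is usually an obstacle in Hamiltonian learning. Here it is a resource: at low temperature, random quantum Ising models need exponentially fewer samples than random classical ones.

## 2 Main results

Let $\Lambda\subset\mathbb Z^D$ be a cube of $n$ qubits, with the $\ell_\infty$ distance. Fix a finite set of non-identity Pauli strings of diameter at most $r$. The *terms* $E_1,\dots,E_m$ are their distinct translates inside $\Lambda$.

The model *contains the quantum Ising model* if its terms include $Z_i$ for every site and $X_iX_j$ for every lattice edge. Examples are the transverse-field Ising model itself, XYZ models in a field, and the model of all strings of diameter at most $r$. We set $\rho_\infty=\lim_{\beta\to\infty}\rho_\beta$.

**Problem (learning a disordered Hamiltonian).** Nominal couplings $\mu^0\in[-1,1]^m$ and a strength $\sigma\in(0,1]$ are given. A hidden vector $g\sim\mathcal N(0,I_m)$ is drawn once, and $\mu=\mu^0+\sigma g$. From $N$ copies of $\rho_\beta(\mu)$, output $\hat\mu$ such that
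$$\mathbb E\|\hat\mu-\mu\|_2^2\le\varepsilon^2\sigma^2m.\tag{1}$$

The trivial guess $\mu^0$ achieves $\varepsilon=1$. The case $\mu^0=0$, $\sigma=1$ is a fully random Hamiltonian. Small $\sigma$ gives a smoothed version of an arbitrary one.

**Theorem 1 (temperature-independent learning).** *Suppose the model contains the quantum Ising model. For all $\varepsilon,\sigma\in(0,1]$ there are constants $N$ and $n_0$, depending only on $\varepsilon$, $\sigma$ and the model, and an algorithm that achieves (1) from $N$ copies for all*
$$n\ge n_0,\qquad \mu^0\in[-1,1]^m,\qquad 1\le\beta\le\infty.$$
*The algorithm uses single-qubit measurements and $O(n)$ arithmetic operations and Gaussian samples. It does not depend on $\beta$.*

Some lower bound on $n$ is unavoidable. A ground state does not reveal the scale of $H$, and the prior fixes that scale only in a large system. We obtain no useful bound on $N$ or $n_0$ in terms of $\varepsilon$ and $\sigma$.

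The classical counterpart of Theorem 1 is false.

**Theorem 2 (classical lower bound).** *For the model with terms $Z_i$ and $Z_iZ_j$, with $\mu^0=0$ and $\sigma=1$, there is $\varepsilon_0>0$ depending only on $D$ such that achieving (1) with $\varepsilon\le\varepsilon_0$ requires $N\ge e^{2\beta}/4$.*

Our next result is an explicit zero-temperature version of the convexity theorem of [1]. It needs no lattice. A family of non-identity Pauli strings is *complete* if, along with any member, it contains every non-identity string supported inside that member's support. Define
$$F_\beta(x)=-\beta^{-1}\log\operatorname{Tr}e^{-\beta H(x)},\qquad \overline F_\beta(x)=\mathbb E\,F_\beta(x+\sigma g),$$
and let $F_\infty$ be the ground energy.

**Theorem 3 (strong concavity down to zero temperature).** *Consider a complete family of strings of weight at most $\kappa$, with at most $K$ strings acting on each qubit. There is $c=c(\kappa,K)>0$ such that for all $1\le\beta\le\infty$, $\sigma\in(0,1]$ and $\mu^0\in[-1,1]^m$,*
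$$-\nabla^2\overline F_\beta(\mu^0)\succeq c\,\sigma^{2\kappa+2}I.$$

This lets us learn the nominal couplings as well.

**Corollary 4.** *In the setting of Theorem 3, suppose $\beta$ and $\sigma$ are known and $\mu^0$ is unknown.*

1. *If each copy has its own independent, hidden $g$, then $N=O(m\,\sigma^{-4\kappa-4}\varepsilon^{-2})$ copies give $\mathbb E\|\hat\mu^0-\mu^0\|_2^2\le\varepsilon^2$.*
2. *If the model also satisfies the hypothesis of Theorem 1 and $\mu^0$ is translation invariant, then (1) can be achieved for static disorder with $N$ and $n_0$ independent of $\beta$ and $n$.*

Corollary 4 concerns sample complexity only.

## 3 Proof overview

### 3.1 Curvature in almost all directions

The free energy is flat in the direction of an operator $W$ when the ground state is an eigenvector of $W$. If $W$ is supported in a bounded cell, the local operator $[H,W]$ then annihilates the ground state.

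We show that for generic couplings no nonzero operator on a cell annihilates any eigenvector. This follows from a polynomial condition on a bounded neighborhood of the cell, whatever the rest of the system does. One example therefore suffices, and a free-fermion chain provides it. Packing the lattice with cells gives curvature in a $1-\delta$ fraction of all directions.

### 3.2 From curvature to an estimator

This is weaker than strong convexity, since one flat direction could move every coupling. Flat directions do exist at $\beta=\infty$, for instance $W=H$. We use the prior to resolve them.

Cut the lattice into large blocks with similar nominal couplings. Permuting the disorder among blocks changes the free energy only through boundary terms. By the variational principle, the true pairing of block marginals with block disorder nearly minimizes the energy over all pairings. It is thus a nearly optimal transport plan to a Gaussian. The algorithm solves the same transport problem with Gaussian samples of its own.

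It remains to show that nearly optimal plans are close to each other. Curvature implies that the distribution of block marginals has nearly full dimension. At a suitable scale it is then very close to its own Gaussian smoothing. Caffarelli's contraction theorem gives stability for the smoothed distribution, with constants independent of the block size.

### 3.3 The averaged free energy

For Theorem 3, Bogoliubov's inequality bounds the curvature below by squared expectations of local commutators. The noise distribution is comparable to its image under single-qubit rotations by angles of order $\sigma$. A finite difference over these rotations isolates one interaction support, at a cost $\sigma^\kappa$. An integration by parts shows that the remaining expectations are at least of order $\sigma$.

## 4 Further discussions

### 4.1 Connection to previous work

Haah, Kothari and Tang [2] proved worst-case lower bounds exponential in $\beta$, including for mean-square error. Efficient algorithms at every fixed temperature appear in [3–6]. Ji and Wang [7] proved the volume-independent bound $\nabla^2\log\operatorname{Tr}e^{-\beta H}\succeq\beta^2e^{-O(1+\beta)}I$ on lattices. Those results hold for every instance. Ours use disorder to remove the dependence on $\beta$.

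The closest work at zero temperature is by Qi and Ranard [8] and by Bairey, Arad and Lindner [9]. Deducing generic identifiability from one example is an idea of [8], where it applies to a fixed finite system. We apply it to a local condition, which makes the conclusion uniform in $n$. To our knowledge, Theorem 1 is the first size-independent guarantee for learning generic couplings from a ground state.

Recovering a latent vector by optimal transport is known in statistics and econometrics [11, 12]. The stability of plans near a Lipschitz optimal map is due to Ambrosio and Gigli [13]. Our addition is the entropy argument that makes it applicable without a density bound on the marginals.

Counting small eigenvalues through compactly supported vectors follows Delyon and Souillard [14]. The estimator in Corollary 4 is the convex program of [1] applied to a perturbed optimum, as is done classically in [15].

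### 4.2 Open questions

Theorem 1 controls the average coefficient. We do not know whether $N$ can be polynomial in $1/\varepsilon$, or whether $\operatorname{poly}(n)$ copies determine every coefficient up to a common scale.

The best exponent in Theorem 3 is also open. A single qubit in a field shows that it is at least $2$.

## 5 Preliminaries

We write $\langle\cdot\rangle$ for the Gibbs expectation and $\operatorname{ad}_H=[H,\cdot]$. Unless stated otherwise, $C$ and $c$ are positive constants depending only on the model.

It suffices to prove Theorems 1 and 3 for $1\le\beta<\infty$. The first then extends to $\beta=\infty$ by dominated convergence, because the algorithm does not depend on $\beta$. The second extends because strong concavity survives pointwise limits and $\overline F_\infty$ is smooth.

### 5.1 Susceptibility

The function $F_\beta$ is concave with gradient $e$. For $W=\sum_av_aE_a$, put
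$$\chi(W)=-v^\top\nabla^2F_\beta\,v,\qquad\mathcal D(W)=\langle[W,[H,W]]\rangle.$$
Let $\lambda_j$ and $\rho_j$ be the eigenvalues of $H$ and $\rho_\beta$. In their common eigenbasis, define the measure
$$m_W=\sum_{j,k}(\rho_j+\rho_k)\,\big|(W-\langle W\rangle)_{jk}\big|^2\,\delta_{\lambda_j-\lambda_k}.$$
Its mass is $2\operatorname{Var}(W)$. For $j\ge1$ its moment of order $2j$ is $2\langle(\operatorname{ad}_H^jW)^\dagger\operatorname{ad}_H^jW\rangle$. The standard spectral formulas are
$$\chi(W)=\int\frac{\tanh(\beta\omega/2)}{\omega}\,dm_W,\qquad\mathcal D(W)=\int\omega\tanh(\beta\omega/2)\,dm_W.\tag{2}$$
We use the same notation for any Hermitian operator.

Cauchy–Schwarz applied to $\langle[A,W]\rangle=\sum_{j,k}(\rho_k-\rho_j)A_{kj}W_{jk}$ gives Bogoliubov's inequality,
$$\langle i[A,W]\rangle^2\le\chi(W)\,\mathcal D(A).\tag{3}$$
For $\beta\ge1$ we have
$$\omega\coth(\beta\omega/2)\le2+|\omega|\le3+\omega^2.\tag{4}$$
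Cauchy–Schwarz with respect to $m_W$ then gives a form of the Falk–Bruch inequality (see [16]),
$$\chi(W)\ge\frac{2\operatorname{Var}(W)^2}{3\|W\|^2+\|[H,W]\|^2}.\tag{5}$$

### 5.2 Estimating marginals

The terms split into $O(1)$ groups of strings with disjoint supports. Each group can be measured on one copy by single-qubit measurements. Hence $N$ copies of any state give estimates $\hat e_a\in[-1,1]$ with
$$\mathbb E(\hat e_a-e_a)^2\le C/N.\tag{6}$$

### 5.3 Optimal transport

Let $\gamma=\mathcal N(0,I_d)$. We write $h$ for differential entropy, $W_2$ for the quadratic Wasserstein distance, and $\|Y\|_{L^2}=(\mathbb E|Y|^2)^{1/2}$.

For random vectors $Y,G\in\mathbb R^d$, let $\mathcal C(Y,G)$ be the maximum of $\mathbb E[Y'\cdot G']$ over all couplings of their laws. Define the *deficit*
$$\Delta(Y,G)=\mathcal C(Y,G)-\mathbb E[Y\cdot G].$$
Gluing couplings shows that $|\mathcal C(Y,G)-\mathcal C(Y',G)|\le W_2(Y,Y')\|G\|_{L^2}$. Therefore
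$$\Delta(Y',G')\le\Delta(Y,G)+2\|Y\|_{L^2}\|G-G'\|_{L^2}+2\|Y-Y'\|_{L^2}\|G'\|_{L^2}.\tag{7}$$

**Fact 5 (Caffarelli [17]; see [18] for this form).** *Let $e^{-V}$ be a smooth probability density on $\mathbb R^d$ with finite second moment and $\nabla^2V\preceq\eta^{-2}I$. Then the optimal map from $e^{-V}$ to $\gamma$ is the gradient of a convex function and is $\eta^{-1}$-Lipschitz.*

## 6 Curvature at zero temperature

In Sections 6 and 7 the model contains the quantum Ising model.

### 6.1 No local operator annihilates an eigenvector

**Lemma 6.** *For every $s$ there is a transverse-field Ising chain on $2s$ qubits with simple spectrum, all of whose eigenvectors have a full-rank marginal on the first $s$ qubits.*

*Proof.* Take $H_*=\sum_j2^jZ_j+J\sum_jX_jX_{j+1}$, with $J>0$ small enough that the spectrum is simple. Let $c_1,\dots,c_{4s}$ be the Jordan–Wigner Majorana operators, and write $c(v)=\sum_jv_jc_j$.

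We have $[H_*,c(v)]=c(Av)$, where $A$ is Hermitian, purely imaginary and tridiagonal, with no zero next to its diagonal. The first coordinate vector $u$ is cyclic for $A$. So $A$ has $4s$ distinct eigenvalues, in pairs $\pm\lambda$, and $u$ overlaps every eigenvector.

Each eigenvector $\psi$ of $H_*$ is a Fock state of these modes. The space $\mathcal U=\{v:c(v)\psi=0\}$ is therefore spanned by $2s$ eigenvectors of $A$, one from each pair.

A vector supported on the first $2s$ coordinates equals $q(A)u$ for a polynomial $q$ of degree less than $2s$. If it lies in $\mathcal U$, then $q$ vanishes at the other $2s$ eigenvalues, so $q=0$.

The marginal of $\psi$ on the first $s$ qubits is a Gaussian state of $c_1,\dots,c_{2s}$ [19]. After an orthogonal change of these operators it equals $\prod_j(1+i\nu_jc'_{2j-1}c'_{2j})/2$ with $|\nu_j|\le1$. If $|\nu_j|=1$, one of $c'_{2j-1}\pm ic'_{2j}$ annihilates $\psi$, which we have just excluded. ∎

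**Proposition 7.** *Let $Q$ be a cube of $s$ sites and let $k=4^s$. For Lebesgue-almost every choice of the couplings in the $kr$-neighborhood of $Q$, the following holds. For every nonzero operator $O$ on $Q$, the operators $\operatorname{ad}_H^jO$, $0\le j\le k$, have no common null vector.*

*Proof.* These operators act on the $kr$-neighborhood and are polynomials in its couplings $x$. Allow $x$ to be complex. The equations $(\operatorname{ad}_H^jO)\xi=0$ are homogeneous in $O$ and in $\xi$. Projection along projective spaces preserves algebraic sets, so the $x$ that admit a solution with $O,\xi\ne0$ form an algebraic set. A proper algebraic set meets the real points in a null set. It therefore suffices to find one $x$ with no solution.

Choose a self-avoiding lattice path that visits all of $Q$ and then $s$ further sites. Put the chain $H_*$ on this path and set all other couplings to zero.

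Suppose $(\operatorname{ad}_{H_*}^jO)\xi=0$ for all $j\le k$, with $\xi\neq0$. By induction, $OH_*^j\xi=0$ for all $j\le k$. Since $H_*$ has $k$ distinct eigenvalues, $O$ annihilates every spectral component of $\xi$. A nonzero component has the form $\psi\otimes\xi'$, where $\psi$ is an eigenvector of the chain. Thus $O\psi=0$, and Lemma 6 gives $O=0$. ∎

### 6.2 From cells to almost all directions

A *block* is a cube of side $L$ in $\Lambda$. Let $d$ be the number of terms contained in a block.

**Theorem 8.** *For all $\delta,\sigma\in(0,1]$ there are $c_\delta>0$ and $L_0$ with the following property. Take any $\mu^0\in[-1,1]^m$ and any $M$ disjoint blocks of side $L\ge L_0$. There is a random set $\mathcal G$ of terms inside the blocks, with $\mathbb E|\mathcal G|\ge(1-\delta)Md$, such that at $\mu=\mu^0+\sigma g$,*
$$\chi\Big(\sum_{a\in\mathcal G}v_aE_a\Big)\ge c_\delta\|v\|_2^2\qquad\text{for all }v\text{ and all }\beta\ge1.$$
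*The constant $c_\delta$ does not depend on $L$, $M$, $n$, $\beta$ or $\mu^0$.*

*Proof.* **One cell.** Let $Q$ be a cube of side $\ell$, called a *cell*, and let $Q^+$ be its $r$-neighborhood. Put $k=4^{|Q^+|}$ and $R=(2k+2)r$. Define
$$f_Q(\mu)=\min_{v,\xi}\sum_{j=1}^{k+1}\|(\operatorname{ad}_H^jW)\xi\|^2.$$
Here $\xi$ is a unit vector, and $W=\sum v_aE_a$ is supported in $Q$ with $\|v\|_2=1$. This is a continuous function of the couplings in the $R$-neighborhood of $Q$.

It is positive whenever Proposition 7 holds for $Q^+$. First, $[H,W]\ne0$: otherwise, for an eigenvalue $w$ of $W$, the nonzero singular operator $O=W-w$ would violate the proposition. Now apply the proposition to $O=[H,W]$.

Call $Q$ *good* if $f_Q\ge\tau$ and all couplings in its $R$-neighborhood have modulus at most $1/\tau$. As $\mu^0$ varies, the densities of these couplings are dominated by one integrable function. Hence $\Pr[Q\text{ is good}]\to1$ as $\tau\to0$, uniformly in $\mu^0$ and in the position of $Q$.

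Let $Q$ be good, and set $P(\omega)=\sum_{j=1}^{k+1}\omega^{2j}$. By (2), (4) and Cauchy–Schwarz,
$$(2\tau)^2\le\Big(\int P\,dm_W\Big)^2\le\mathcal D(W)\int P(\omega)^2\,\frac{3+\omega^2}{\omega^2}\,dm_W.$$
The last integrand is an even polynomial of degree $4k+4$. Its integral is bounded in terms of $\|\operatorname{ad}_H^jW\|$ for $j\le2k+2$, and hence in terms of $\ell$ and $\tau$. The same is true of $\mathcal D(i[H,W])\le\int|\omega|^3dm_W$.

By homogeneity, there are $c_1,C_1>0$ depending only on $\ell$, $\tau$ and the model such that, for every $W$ in a good cell,
$$\mathcal D(W)\ge c_1\|v\|_2^2,\qquad\mathcal D(i[H,W])\le C_1\|v\|_2^2.\tag{8}$$

**Many cells.** In each block place a grid of cells with period $\ell+4r$, keeping those whose $R$-neighborhood lies in the block. Let $\mathcal G$ be the set of terms contained in good cells. The expected fraction of block terms outside $\mathcal G$ is at most
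$$C/\ell+\max_Q\Pr[Q\text{ is not good}]+C(R+\ell)/L.$$
Choose $\ell$, then $\tau$, then $L_0$ to make this at most $\delta$.

Write $W=\sum_QW_Q$ over the good cells, and let $A=i[H,W]$. Different cells are more than $3r$ apart, so all cross terms in $\mathcal D(W)$ and $\mathcal D(A)$ vanish. Thus (8) also holds for this $W$. Since $|\langle i[A,W]\rangle|=\mathcal D(W)$, inequality (3) gives $\chi(W)\ge(c_1^2/C_1)\|v\|_2^2$. ∎

## 7 Learning by optimal assignment

### 7.1 The algorithm

The constants $N,L,M,\zeta$ are chosen in Section 7.4.

1. Estimate the marginals as in (6).
2. Cut $\Lambda$ into blocks of side $L$, and identify the terms of different blocks by translation. Let $\hat e_b\in\mathbb R^d$ be the estimates in block $b$.
3. Form *batches* of $M$ blocks whose nominal couplings agree to within $\zeta$ in each coordinate. Bucketing leaves at most $M(3/\zeta)^d$ blocks unused.
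4. For each batch, draw $g'_1,\dots,g'_M$ independently from $\gamma$. Find a permutation $\pi$ minimizing $\sum_b\hat e_b\cdot g'_{\pi(b)}$, and set $\hat g_b=g'_{\pi(b)}$.
5. Set $\hat g=0$ on all other terms, and output $\hat\mu=\mu^0+\sigma\hat g$.

Batches have constant size, so the running time is $O(n)$.

### 7.2 Stability of nearly optimal plans

Below, $\xi$ denotes an independent standard Gaussian vector.

**Lemma 9.** *Let $Y\in\mathbb R^d$ be bounded. Let $G$ and $G'$ each have law $\gamma$, with any joint law with $Y$. For $0<\theta,\eta\le1$, put $s=h(Y+\eta\xi)-h(Y+\theta\eta\xi)$. Then*
$$\mathbb E|G-G'|^2\le8\theta d+8\sqrt{ds}+\frac4\eta\big(\Delta(Y,G)+\Delta(Y,G')\big).$$

*Proof.* Let $Y_u=Y+u\xi$ have density $p_u$ and Fisher information $I_u=\int|\nabla\log p_u|^2p_u$. The heat equation $\partial_up_u=u\operatorname{div}\nabla p_u$ is a continuity equation with velocity $-u\nabla\log p_u$. The curve $p_u$ therefore has $W_2$-speed at most $u\sqrt{I_u}$ [20, Chapter 8]. De Bruijn's identity gives $\frac d{du}h(Y_u)=uI_u$. By Cauchy–Schwarz,
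$$W_2(Y,Y_\eta)\le\theta\eta\sqrt d+\int_{\theta\eta}^\eta u\sqrt{I_u}\,du\le\eta\big(\theta\sqrt d+\sqrt s\big).\tag{9}$$

Next,
$$-\nabla^2\log p_\eta=\eta^{-2}I-\eta^{-4}\operatorname{Cov}(Y\mid Y_\eta)\preceq\eta^{-2}I.$$
By Fact 5, the optimal map $\nabla\phi$ from $p_\eta$ to $\gamma$ is $\eta^{-1}$-Lipschitz. The conjugate $\phi^*$ is then $\eta$-strongly convex, so
$$\tfrac\eta2|G-\nabla\phi(Y_\eta)|^2\le\phi(Y_\eta)+\phi^*(G)-Y_\eta\cdot G.$$
The expectation of the right side is
$$\mathcal C(Y_\eta,G)-\mathbb E[Y\cdot G]\le\sqrt d\,W_2(Y,Y_\eta)+\Delta(Y,G).$$
The same bound holds for $G'$. Combine the two using (9) and
$$|G-G'|^2\le2|G-\nabla\phi(Y_\eta)|^2+2|G'-\nabla\phi(Y_\eta)|^2.\qquad∎$$

### 7.3 Two properties of the block marginals

Fix a batch. In this subsection and the next, $g=(g_1,\dots,g_M)\in\mathbb R^{Md}$ is the disorder inside its blocks, and $y_b=-e_b$. With all other couplings fixed, the function $\Phi(g)=-F_\beta(\mu)/\sigma$ is smooth and convex, and $\nabla\Phi=y$. Its Hessian is $\sigma\chi$ restricted to the terms of the batch.

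Call a term *crossing* if it meets a block of the batch without being contained in it. Put
$$\Gamma=Md\zeta+\sum_{a\text{ crossing}}|\mu_a|,\qquad\text{so that}\qquad\mathbb E\,\Gamma\le Md(\zeta+C/L).$$

**Lemma 10 (the true pairing is nearly optimal).** *Fix all couplings, and let $b$ be uniform in $\{1,\dots,M\}$. Then $\Delta(y_b,g_b)\le2\Gamma/(\sigma M)$.*

*Proof.* Delete the crossing terms, and give every block the nominal couplings of the first block. This changes $H$ by at most $\Gamma$ in norm, and it makes the free energy symmetric in $g_1,\dots,g_M$. For a permutation $\pi$, convexity therefore gives
$$\sum_by_b\cdot(g_{\pi(b)}-g_b)\le\Phi(g_{\pi(1)},\dots,g_{\pi(M)})-\Phi(g)\le2\Gamma/\sigma.$$
By Birkhoff's theorem, the maximum defining $\mathcal C(y_b,g_b)$ is attained by a permutation. ∎

For $t\in(0,1]$, let $\tilde y$ be $y$ rounded toward zero to the grid $t\mathbb Z^{Md}$. Let $\nu=\frac1M\sum_b\delta_{\tilde y_b}$, and define
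$$S(u)=\mathbb E\,h\big(\nu*\mathcal N(0,u^2I_d)\big).$$
Each coordinate of $\nu*\gamma$ has variance at most $2$, so $S(1)\le2d$.

**Lemma 11 (the marginals have nearly full dimension).** *Let $L\ge L_0$ and $c_\delta$ be as in Theorem 8, and put $c_*=\min(1,\sigma c_\delta)$. Then*
$$S(t)\ge d\log c_*+\delta d\log t-(3/t)^d\,\frac{\log(M+1)}M.$$

*Proof.* First condition on the couplings that are not inside the blocks of the batch. Let $U=y+tg$ and $V=\tilde y+t\xi$ in $\mathbb R^{Md}$. The map $g\mapsto U$ is the gradient of a smooth strongly convex function, so it is a diffeomorphism. Hence
$$h(U)=h(g)+\mathbb E\log\det(\nabla^2\Phi+tI).$$

Since $U$ determines $g$, we have $h(V\mid U)=h(t\xi)$. Every coordinate of $U-V$ has second moment at most $5t^2$, so
$$h(U\mid V)\le h(U-V)\le h(t\xi)+\tfrac{Md}2\log5.$$
Now use $h(V)=h(U)+h(V\mid U)-h(U\mid V)$ and $h(g)=\frac{Md}2\log(2\pi e)$. This gives
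$$h(V)\ge\mathbb E\log\det(\nabla^2\Phi+tI).$$

By Theorem 8 and the min-max principle, at least $|\mathcal G|$ eigenvalues of $\nabla^2\Phi$ are at least $c_*$. Removing the conditioning can only increase entropy, so
$$h(V)\ge Md(\log c_*+\delta\log t).\tag{10}$$

The empirical measure $\nu$ takes at most $(M+1)^{(3/t)^d}$ values. Subadditivity therefore gives
$$h(V)\le(3/t)^d\log(M+1)+\sum_bh(V_b\mid\nu).$$
Given $\nu$, the average over $b$ of the conditional laws of $\tilde y_b$ is $\nu$ itself. By concavity of entropy, the last sum is at most $MS(t)$. Comparing with (10) proves the lemma. ∎

### 7.4 Proof of Theorem 1

**Parameters.** Let $\theta=\varepsilon^2/400$ and $\delta=\theta^2/(2\log(1/\theta))$. These determine $c_*$ and $L_0$. Choose an integer $p\ge2(3+\log(1/c_*))/\theta^2$, and put $t=\theta^p$. Note that $t$ is fixed before $L$. Now choose, in order:

- $N$ so that the right side of (6) is at most $t^2$.
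- $\zeta=\sigma t/2$, and $L\ge L_0$ so large that $\mathbb E\,\Gamma\le\sigma tMd$ and at most an $\varepsilon^2/4$ fraction of all terms cross a block boundary.
- $M$ so large that $(3/t)^d\log(M+1)\le M$ and the empirical measure $\gamma_M$ of $M$ Gaussian samples satisfies $\mathbb E\,W_2(\gamma_M,\gamma)^2\le t^2d$.
- $n_0$ so large that unused and incomplete blocks contain at most an $\varepsilon^2/4$ fraction of all terms.

**A scale with small entropy increase.** Fix a batch. By Lemma 11,
$$\sum_{j=0}^{p-1}\big[S(\theta^j)-S(\theta^{j+1})\big]\le d\Big(3+\log\frac1{c_*}+\delta p\log\frac1\theta\Big)\le p\,\theta^2d.$$
So there is a deterministic $\eta=\theta^j\ge t/\theta$ with
$$S(\eta)-S(\theta\eta)\le\theta^2d.\tag{11}$$

**Comparing the two pairings.** Condition on the disorder, the measurement outcomes and the samples $g'$. Let $b$ be uniform, and put $Y=\tilde y_b$ and $\hat y_b=-\hat e_b$. Choose $G,G'\sim\gamma$ optimally coupled to $g_b$ and $\hat g_b$ respectively. Set
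$$w=\|G-g_b\|_{L^2},\qquad w'=\|G'-\hat g_b\|_{L^2},\qquad z=\|\hat y_b-y_b\|_{L^2}.$$
Averaged over the conditioning, each of $w^2$, $w'^2$ and $z^2$ has mean at most $t^2d$.

The algorithm ensures $\Delta(\hat y_b,\hat g_b)=0$. Lemma 10 and (7) give
$$\Delta(Y,G)\le\frac{2\Gamma}{\sigma M}+2\sqrt d\,w+2td,\qquad\Delta(Y,G')\le2\sqrt d\,w'+2\sqrt d\,z+2td.$$
The sum of the two deficits thus has mean at most $12td\le12\theta\eta d$.

Apply Lemma 9, and average over the conditioning using (11) and Jensen's inequality. We get $\mathbb E|G-G'|^2\le64\theta d$. Hence
$$\frac1M\sum_b\mathbb E|\hat g_b-g_b|^2\le3(64\theta d+2t^2d)\le200\,\theta d=\frac{\varepsilon^2}2d.$$

At most $\varepsilon^2m/2$ terms lie outside all batches, and each contributes $\mathbb E g_a^2=1$. Summing over all terms gives (1). ∎

## 8 Strong concavity of the averaged free energy

In this section constants depend only on $\kappa$ and $K$. Fix $W=\sum_av_aE_a$, and write $x=\mu^0+\sigma g$. We must show that $\mathbb E\,\chi_x(W)\ge c\,\sigma^{2\kappa+2}\|v\|_2^2$.

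### 8.1 Reducing to local commutators

The quadratic form $\mathcal D$ is nonnegative. Its cross term between $E_a$ and $E_b$ vanishes unless some term meets both. Also $\mathcal D(E_a)\le4\sum_{b\sim a}|x_b|$, where $b\sim a$ means that the supports meet. Hence
$$\mathcal D\Big(\sum_az_aE_a\Big)\le\sum_aw_az_a^2,\qquad w_a=C\Big(1+\sum_{b\sim a}|x_b|\Big).$$
Taking $z_a=\langle i[E_a,W]\rangle_x/w_a$ in (3) gives
$$\chi_x(W)\ge\sum_a\langle i[E_a,W]\rangle_x^2/w_a.\tag{12}$$

Let $S$ be the support of a term. For Hermitian $V$, define
$$q_S(V;x)=\sum_P\langle i[P,V]\rangle_x^2,$$
where $P$ runs over all Pauli strings on $S$. Let $v_S$ be the largest $|v_a|$ among terms with support exactly $S$.

Call $S$ *dominant* if $v_S>0$ and $v_{S'}\le v_S/(2K)$ for all $S'\supsetneq S$. From any support with $v_S>0$, at most $\kappa$ passages to a violating superset reach a dominant one. Each support has at most $2^\kappa$ subsets. Therefore
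$$\sum_{S\text{ dominant}}v_S^2\ge c\|v\|_2^2.\tag{13}$$

Call a term *near* $S$ if it meets a term that meets $S$. Let $\mathbb B_u$ be the Euclidean ball of radius $u$ around $\mu^0$ in the boundedly many couplings near $S$. Write $\operatorname{avg}_u$ for the uniform average over $\mathbb B_u$, with all other couplings fixed.

On $\mathbb B_\sigma$ the Gaussian density is at least $c/\operatorname{vol}\mathbb B_\sigma$, and $w_a\le C$ for terms inside $S$. By completeness and (12),
$$\mathbb E\,\chi_x(W)\ge c\sum_S\mathbb E\,\operatorname{avg}_\sigma q_S(W;x).$$
In view of (13), it suffices to prove the following for dominant $S$, whatever the other couplings are:
$$\operatorname{avg}_\sigma q_S(W;x)\ge c\,\sigma^{2\kappa+2}v_S^2.\tag{14}$$
By scaling we take $v_S=1$.

### 8.2 Isolating one support by local unitaries

Pick a term $E_a$ with support $S$ and $|v_a|=1$. For each $j\in S$, pick a single-qubit Pauli $R_j$ that anticommutes with $E_a$. For $s\in\{\pm1\}^S$, let $U_s=\prod_je^{is_j\vartheta R_j/2}$. Then
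$$2^{-|S|}\sum_s\Big(\prod_js_j\Big)U_sWU_s^\dagger=(\sin\vartheta)^{|S|}V,\qquad V=\Big(\prod_{j\in S}\tfrac i2\operatorname{ad}_{R_j}\Big)W.\tag{15}$$
The operator $V$ keeps exactly those terms of $W$ that anticommute with every $R_j$. Each is replaced, up to sign, by another string with the same support.

By completeness, $U_s^\dagger H(x)U_s=H(T_sx)$ for an orthogonal map $T_s$ of the couplings near $S$. It moves points of $\mathbb B_\sigma$ by at most $C\vartheta$. Choose $\vartheta=c\sigma$ so that $T_s\mathbb B_{\sigma/2}\subseteq\mathbb B_\sigma$.

Conjugation by $U_s$ also acts orthogonally on the Pauli strings on $S$, so $q_S(U_sWU_s^\dagger;x)=q_S(W;T_sx)$. Since $T_s$ preserves volume, (15) gives
$$\operatorname{avg}_\sigma q_S(W;x)\ge c\,\sigma^{2\kappa}\,\bar q,\qquad\bar q:=\operatorname{avg}_{\sigma/2}q_S(V;x).\tag{16}$$

### 8.3 Proof of Theorem 3

It remains to show that $\bar q\ge c\sigma^2$. Write $V=\sum_PP\otimes V_P$, where each $P$ has support exactly $S$ and each $V_P$ is Hermitian. Because $S$ is dominant, one $V_P$ is within $1/2$ of $\pm I$ in norm.

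Put $O_P=i[P,V]$. Averaging over all Pauli strings on $S$ gives
$$4^{-|S|}\sum_PO_P^2=V^2+\sum_PV_P^2\succeq\tfrac14I.$$
Thus $\sum_P\operatorname{Var}_x(O_P)\ge1-q_S(V;x)$. On $\mathbb B_\sigma$, both $\|O_P\|$ and $\|[H,O_P]\|$ are bounded. By (5),
$$\sum_P\chi_x(O_P)\ge c\big(1-2q_S(V;x)\big).\tag{17}$$

Every string in $V$ has support containing $S$. By completeness, $O_P=H(u_P)$ for a bounded vector $u_P$ of couplings near $S$. In particular,
$$\chi_x(O_P)=-\partial_{u_P}\langle O_P\rangle_x.$$

Choose a smooth probability density $\varphi$ supported in $\mathbb B_{\sigma/2}$, with $\varphi+\sigma|\nabla\varphi|\le C/\operatorname{vol}\mathbb B_{\sigma/2}$. Integrate (17) against $\varphi$, and integrate by parts:
$$c(1-C\bar q)\le\sum_P\int(\partial_{u_P}\varphi)\,\langle O_P\rangle_x\,dx\le\frac C\sigma\sqrt{\bar q}.$$
Since $\sigma\le1$, this forces $\bar q\ge c\sigma^2$. Together with (16), it proves (14). ∎

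### 8.4 Proof of Corollary 4

Let $\alpha=c\sigma^{2\kappa+2}$ be the modulus in Theorem 3. In both parts, $\hat\mu^0$ maximizes $\overline F_\beta(\lambda)-\lambda\cdot\hat e$ over the convex set of allowed nominal couplings.

For part 1, each copy is in the state $\mathbb E\,\rho_\beta(\mu^0+\sigma g)$, whose marginals are $\nabla\overline F_\beta(\mu^0)$. First-order optimality and strong concavity give
$$\|\hat\mu^0-\mu^0\|_2\le\alpha^{-1}\|\hat e-\nabla\overline F_\beta(\mu^0)\|_2.$$
Now apply (6).

For part 2, all blocks have the same nominal couplings. The algorithm of Section 7 can therefore compute $\hat g$ without knowing them.

To estimate $\mu^0$, note that $F_\beta(\lambda+\sigma g)$ is $\sigma\sqrt m$-Lipschitz in $g$. By the Gaussian Poincaré inequality its variance is at most $m$. It is also $m$-Lipschitz in $\lambda$ for the $\ell_\infty$ norm, and the translation-invariant $\lambda$ form a set of bounded dimension. A net argument gives
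$$\mathbb E\sup_\lambda\big|F_\beta(\lambda+\sigma g)-\overline F_\beta(\lambda)\big|=o(m),$$
uniformly in $\beta$.

By concavity, $\mu^0$ maximizes $F_\beta(\lambda+\sigma g)-\lambda\cdot e$. It therefore maximizes our objective up to an error of mean $o(m)+Cm/\sqrt N$. Strong concavity yields
$$\mathbb E\|\hat\mu^0-\mu^0\|_2^2\le\alpha^{-1}\big(o(m)+Cm/\sqrt N\big).$$
Run the algorithm of Section 7 with accuracy $\varepsilon/2$, take $N$ and $n_0$ large enough, and output $\hat\mu^0+\sigma\hat g$. ∎

## A Proof of Theorem 2

Fix a site $i$, and reveal to the learner all couplings except the field $h_i$. With probability bounded below in terms of $D$, the couplings on the edges at $i$ have absolute values summing to at most $1$.

On this event, if $h_i\ge2$, then $\Pr[Z_i=+1]\le e^{-2\beta}$. The Gibbs distribution conditioned on $Z_i=-1$ does not depend on $h_i$. So for $h\in[2,3]$, the laws of $N$ samples at $h_i=h$ and at $h_i=h+1$ differ by at most $2Ne^{-2\beta}$ in total variation.

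If $N<e^{2\beta}/4$, this distance is less than $1/2$. For any estimator, the probabilities of an error of at least $1/2$ under the two values then sum to at least $1/2$. The Gaussian density is bounded below on $[2,4]$, so $\mathbb E(\hat h_i-h_i)^2\ge c$. Summing over the $n\ge m/(D+1)$ sites proves the theorem. ∎
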